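\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\what}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\q}{\mathbf{q}}

\begin{document}
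\title{Optimal singular value shrinkage for non-Euclidean operator norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of a low-rank matrix with uniformly random singular vectors in Gaussian noise, with error measured in the operator norm between two symmetric normed spaces. Leeb found the best low-rank singular value shrinker for the Euclidean operator norm. We prove that this shrinker is asymptotically optimal among \emph{all} estimators if and only if the target space or the dual of the domain has sublinear Dvoretzky dimension. For the $\ell_\nu\to\ell_\nu$ norm, it is therefore optimal for every $\nu\in[1,\infty]$ except $\nu=2$, the case for which it was derived. As consequences, we obtain the exact optimal entrywise error, and the exact minimax error of the worst-predicted sample in the spiked covariance model, at every signal strength.
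\end{abstract}

\section{Introduction}

In low-rank matrix denoising one observes $\Y=\X+\G$, where $\X$ has small rank and $\G$ is Gaussian white noise, and seeks to recover $\X$. A standard method is \emph{singular value shrinkage}, which attaches new singular values to the leading singular vectors of $\Y$ \cite{shabalin}, \cite{nadakuditi}, \cite{gavish}, \cite{dobriban}. In the spiked model \cite{johnstone}, Gavish and Donoho \cite{gavish} showed how to optimize these values for orthogonally invariant losses. Leeb \cite{leeb} solved the optimization for operator norm loss, meaning the $\ell_2\to\ell_2$ norm, at every aspect ratio.

A matrix has many other operator norms. Its largest entry is its $\ell_1\to\ell_\infty$ norm, and the lengths of its longest column and row are its $\ell_1\to\ell_2$ and $\ell_2\to\ell_\infty$ norms. These losses are not orthogonally invariant, and there is no evident reason why a good estimator for them should have low rank or retain the singular vectors of $\Y$. We ask: for which operator norms is Leeb's shrinker the best of all estimators?

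We answer this question for every pair of norms invariant under permutations and sign changes of coordinates, when the singular vectors of $\X$ are uniformly random. After normalization, the shrinker has the same asymptotic loss in all these operator norms. No estimator does better if one of the two vector norms has sublinear Dvoretzky dimension. Otherwise, the shrinker is strictly improved by adding back a small multiple of the discarded singular components. For $\ell_\mu\to\ell_\nu$ norms, it is optimal exactly when $\mu<2$ or $\nu>2$.

Besides \cite{gavish} and \cite{leeb}, sharp asymptotic results include the Bayes risk for Frobenius loss \cite{miolane} and the spectral norm analysis of non-Gaussian noise in \cite{montanari}. The work on entrywise and row-wise error mostly gives bounds up to constant or logarithmic factors \cite{cape}, \cite{abbe}, \cite{yan}. Chang and Cape \cite{chang} find the limiting law of the largest row error of the sample singular vectors when the signal strength diverges, which is a statement about one estimator. We know of no earlier determination of the optimal constant for a non-Euclidean operator norm in the spiked model.

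Our proofs borrow several ideas from the geometry of normed spaces. These are Milman's form of Dvoretzky's theorem \cite{milman}, Pisier's method for bounding the linear part of a vector-valued function \cite[Chapter 2]{pisier}, and Chevet's Gaussian comparison \cite{chevet}. We also apply hypercontractivity to the partial derivatives of a norm, an idea that goes back to Talagrand \cite{talagrand} and was used for norms in \cite{paouris}, \cite{tikhomirov}.

Section \ref{sec-prelim} sets up the problem and recalls the known results we need. Section \ref{sec-main} states the main theorem and gives examples. Section \ref{sec-pred} applies it to prediction with deterministic principal components. The proofs are in Section \ref{sec-proofs}, and Section \ref{sec-conclusion} concludes.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Model and estimation problem}
\label{sec-model}

Let $\Y=\X+\G$ be $p$-by-$n$, where $\G$ has iid $N(0,1/n)$ entries and
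\begin{align}
\X=\sum_{k=1}^r t_k u_kv_k^T .
\end{align}
The rank $r$ and the values $t_1>\dots>t_r>0$ are fixed, and $p/n\to\gamma\in(0,\infty)$. Because our losses depend on the coordinate system, we need a model for the singular vectors. We take $(u_1,\dots,u_r)$ and $(v_1,\dots,v_r)$ to be uniformly random orthonormal frames, independent of each other and of $\G$. An \emph{estimator} is any measurable function of $\Y$ and of independent auxiliary randomness. It may depend on the $t_k$ and on the loss.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the spectral norm, and $\|\cdot\|_{\Fr}$ for the Frobenius norm. A norm $\|\cdot\|_E$ on $\R^d$ is \emph{symmetric} if it is invariant under signed permutations of the coordinates. Its dual is denoted by $E^*$. With $\theta$ uniform on the unit sphere, let
\begin{align}
m(E)=\EE\|\theta\|_E,\qquad b(E)=\frac{\max_{|x|=1}\|x\|_E}{m(E)}\ge1 .
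\end{align}
The number $d/b(E)^2$ is the \emph{Dvoretzky dimension} of $E$ \cite{milman}.

For each $n$, let $E$ and $\tilde E$ be symmetric norms on $\R^p$ and $\R^n$, which may vary arbitrarily with $n$. Our loss is $N(\what\X-\X)$, where $N$ is the normalized operator norm from $\tilde E^*$ to $E$:
\begin{align}
N(\M)=\frac{\max\{x^T\M y:\ \|x\|_{E^*}\le1,\ \|y\|_{\tilde E^*}\le1\}}{m(E)\,m(\tilde E)} .
\end{align}
The normalization makes $\EE N(u_1v_1^T)=1$. We put
\begin{align}
b=b(E),\qquad \tilde b=b(\tilde E),\qquad \lambda=\max\{b,\tilde b\}.
\end{align}
Thus $\lambda\to\infty$ means that the smaller of the two Dvoretzky dimensions is $o(n)$.

\subsection{Asymptotics of the spiked model}

Let $\Y=\sum_k\sigma_k\hat u_k\hat v_k^T$ be the SVD, and let $r_0$ be the number of $t_k$ exceeding $\gamma^{1/4}$. Define nonnegative numbers $c_k,\tilde c_k,s_k,\tilde s_k$ by
\begin{align}
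c_k^2=1-s_k^2=\frac{(t_k^4-\gamma)_+}{t_k^4+\gamma t_k^2},\qquad
\tilde c_k^2=1-\tilde s_k^2=\frac{(t_k^4-\gamma)_+}{t_k^4+t_k^2}.
\end{align}

\begin{prop}[\cite{benaych}, \cite{nadakuditi}]
\label{prop-spike}
The following limits hold in probability. Both $\|\G\|_{\op}$ and $\sigma_{r_0+1}$ tend to $1+\sqrt\gamma$. For $k\le r_0$ and $j\le r$, with a suitable common sign for the pair $(\hat u_k,\hat v_k)$,
\begin{align}
\sigma_k^2\to\frac{(t_k^2+1)(t_k^2+\gamma)}{t_k^2},\qquad
\la\hat u_k,u_j\ra\to c_k\delta_{jk},\qquad
\la\hat v_k,v_j\ra\to\tilde c_k\delta_{jk}.
\end{align}
\end{prop}

\subsection{The shrinker of \cite{leeb}}

For $\q\in\R^{r_0}$, let $\what\X^{\q}=\sum_{k\le r_0}q_k\hat u_k\hat v_k^T$. In suitable orthonormal bases, $\X-\what\X^{\q}$ is asymptotically the direct sum of the scalars $t_k$, $k>r_0$, and the blocks
\begin{align}
\label{eq-block}
\begin{pmatrix} t_kc_k\tilde c_k-q_k & t_kc_k\tilde s_k\\ t_ks_k\tilde c_k & t_ks_k\tilde s_k\end{pmatrix},\qquad k\le r_0 .
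\end{align}
Hence $\|\what\X^{\q}-\X\|_{\op}$ converges to the largest of their norms, which we denote by $\LL_\infty(\q)$ \cite{gavish}.

\begin{prop}[\cite{leeb}, Theorem 3.1]
\label{prop-leeb}
The function $\LL_\infty$ is minimized at
\begin{align}
q_k^*=t_k\sqrt{\frac{t_k^2+\min\{1,\gamma\}}{t_k^2+\max\{1,\gamma\}}},\qquad k\le r_0,
\end{align}
and its minimum is
\begin{align}
\LL^*=\max_{k\le r}\,t_k\max\{s_k,\tilde s_k\}=t_1\max\{s_1,\tilde s_1\}.
\end{align}
\end{prop}

\section{Optimality among all estimators}
\label{sec-main}

\subsection{The main theorem}

We first record a consequence of Dvoretzky's theorem: the loss of a low-rank shrinker does not depend on the choice of operator norm.

\begin{prop}
\label{prop-loss}
For all symmetric norms $E,\tilde E$ and all $\q$, we have $N(\what\X^{\q}-\X)\to\LL_\infty(\q)$ in $L^1$.
\end{prop}

Whether a different kind of estimator can beat $\LL^*$ does depend on the norm.

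\begin{thm}
\label{thm-main}
Let $E$ and $\tilde E$ be symmetric norms.
\begin{enumerate}
\item[(i)] If $\lambda\to\infty$, then for every sequence of estimators $\what\X$ and every $\delta>0$,
\begin{align}
\PP\big(N(\what\X-\X)\le\LL^*-\delta\big)\to0 .
\end{align}
\item[(ii)] If $\lambda\le\Lambda$ for all $n$, then there are $\q$ and $\eta>0$ such that
\begin{align}
\label{eq-better}
\what\X=\what\X^{\q}+\eta\sum_{k>r_0}\sigma_k\hat u_k\hat v_k^T
\end{align}
satisfies $\big(N(\what\X-\X)-\LL^*+\delta_0/\Lambda^2\big)_+\to0$ in $L^1$. Here $\delta_0>0$ depends only on $\gamma,t_1,\dots,t_r$.
\end{enumerate}
Consequently, $\inf_{\what\X}\EE N(\what\X-\X)\to\LL^*$ if and only if $\lambda\to\infty$.
\end{thm}

Parts (i) and (ii) are proved in Sections \ref{proof-lower} and \ref{proof-upper}. The last assertion follows from Proposition \ref{prop-loss} and (i), and from (ii) applied along a subsequence.

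\begin{rmk}
The lower bound applies to estimators that know the $t_k$, but attaining it does not require this knowledge. Keep the $\sigma_k$ that exceed $1+\sqrt\gamma$ by a margin tending to zero slowly enough, and estimate $t_k$ by inverting the limit in Proposition \ref{prop-spike}. The resulting weights converge in probability to $\q^*$, so the loss converges in probability to $\LL^*$.
\end{rmk}

\subsection{Examples and comparison with other shrinkers}

For $\ell_\nu$ on $\R^d$, the parameter $b$ has order $1$ if $\nu\le2$, order $d^{1/2-1/\nu}$ if $2<\nu<\infty$, and order $\sqrt{d/\log d}$ if $\nu=\infty$. Moreover, $m(\ell_\infty)\sim\sqrt{2\log d/d}$. Taking $E=\ell_\nu$ and $\tilde E=\ell_\mu^*$ gives the following result.

\begin{cor}
Fix $\mu,\nu\in[1,\infty]$. For $\ell_\mu\to\ell_\nu$ operator norm loss, $\what\X^{\q^*}$ is asymptotically optimal among all estimators if and only if $\mu<2$ or $\nu>2$. In particular,
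\begin{align}
\inf_{\what\X}\ \EE\max_{i,j}|\what\X_{ij}-\X_{ij}|=(\LL^*+o(1))\frac{2\log n}{\sqrt{pn}} .
\end{align}
\end{cor}

\begin{rmk}
Let $\|x\|_E$ be the Euclidean norm of the $k$ largest coordinates of $x$ in absolute value, and define $\tilde E$ likewise with $l$ coordinates. The loss is then proportional to the largest spectral norm of a $k$-by-$l$ submatrix of the error. Here $b^{-2}$ has order $(k/p)\log(ep/k)$, so $\what\X^{\q^*}$ is optimal if and only if $kl=o(pn)$.
\end{rmk}

\begin{rmk}
Take $r=1$, $\gamma=1$ and $t=t_1>1$, so that $\LL^*=1$. By \eqref{eq-block}, the Frobenius-optimal shrinker $q=t-1/t$ and the truncated SVD $q=t+1/t$ have respective losses
\begin{align}
\frac{1+\sqrt{4t^2-3}}{2t}\qquad\text{and}\qquad\frac{1+\sqrt{4t^2+5}}{2t}
\end{align}
in every one of our norms. The first equals $2/\sqrt3$ at $t=\sqrt3$, and the second tends to $2$ as $t\downarrow1$. Minimizing the average squared entry of the error thus does not minimize its largest entry.
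\end{rmk}

\section{Minimax prediction of the worst sample}
\label{sec-pred}

When $E$ is Euclidean, the left singular vectors need not be random. Consider the Gaussian case of the prediction problem in \cite[Section 4]{leeb}. We observe
\begin{align}
Y_j=X_j+G_j,\qquad X_j=\sum_{k=1}^rt_kz_{jk}u_k,\qquad 1\le j\le n,
\end{align}
where the $z_{jk}$ and the entries of the $G_j\in\R^p$ are iid $N(0,1)$, and $U=(u_1,\dots,u_r)$ is an unknown deterministic orthonormal frame. Let $\X$ and $\Y$ have columns $X_j/\sqrt n$ and $Y_j/\sqrt n$, and let $\what X_j^{\q}/\sqrt n$ be the columns of $\what\X^{\q}$.

\begin{thm}
\label{thm-pred}
As $p/n\to\gamma\in(0,\infty)$,
\begin{align}
\inf_{\what X_1,\dots,\what X_n}\ \sup_U\ \EE\max_{j\le n}|\what X_j-X_j|=(\LL^*+o(1))\sqrt{2\log n},
\end{align}
where the infimum is over all functions of the whole sample. The predictors $\what X_j^{\q^*}$ attain this value, and their risk does not depend on $U$.
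\end{thm}

The proof is in Section \ref{proof-pred}.

\begin{rmk}
The best linear predictor, which knows $U$, has iid Gaussian residuals with covariance $\sum_k t_k^2(t_k^2+1)^{-1}u_ku_k^T$. Its constant is therefore $t_1/\sqrt{t_1^2+1}$. For $\gamma\le1$ and $t_1>\gamma^{1/4}$, Theorem \ref{thm-pred} shows that the unavoidable cost of not knowing $U$ is the factor $\sqrt{1+\gamma/t_1^2}$. This tends to $1$ as $\gamma\to0$, in agreement with the convergence to the best linear predictor proved in \cite{leeb}.
\end{rmk}

\section{Proofs}
\label{sec-proofs}

We rescale the norms so that $m(E)=m(\tilde E)=1$. Then $N(xy^T)=\|x\|_E\|y\|_{\tilde E}$ and $N(\M)\le\lambda^2\|\M\|_{\op}$. Constants $C$ may depend on fixed parameters such as $\gamma$ and the $t_k$, but not on $n$ or the norms. A subscript on $\EE$ or $\PP$ indicates the only variable being averaged. A random matrix is \emph{bi-invariant} if its law is unchanged by left and right multiplication by orthogonal matrices.

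\subsection{Proof of Proposition \ref{prop-loss}}

We begin with standard facts that will be used throughout.

\begin{lem}
\label{lem-norm}
Let $E$ be a symmetric norm on $\R^d$ with $m(E)=1$ and $b=b(E)$.
\begin{enumerate}
\item[(a)] $|x|\le b\|x\|_{E^*}$ for all $x$, and there is a random vector $z$ with $\|z\|_{E^*}\le1$ and $\EE zz^T=(b^2/d)I$.
\item[(b)] $\|x\|_1\le2\sqrt d\,\|x\|_{E^*}$ and $\|x\|_1\le7b\sqrt d\,\|x\|_E$ for all $x$.
\item[(c)] $b^2\le Cd/\log d$, and $\EE(\|\theta\|_E-1)^2\le C/\log d$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By duality, $b=\max\{|x|:\|x\|_{E^*}\le1\}$. Let $z$ be a uniformly random signed permutation of a maximizer.

(b) Let $\mathbf 1$ be the all-ones vector. Taking absolute values and averaging over permutations gives $\|x\|_E\ge\|x\|_1\|\mathbf 1\|_E/d$. Since $\EE|\theta_1|\ge\sqrt{2/(\pi d)}$, the choice $x=\theta$ shows that $\|\mathbf 1\|_E\le2\sqrt d$. Pairing $x$ with its sign vector now gives the first bound. Next, split $\theta$ according to whether $|\theta_i|\le T/\sqrt d$. Since $\EE\|\theta\|_4^4\le3/d$,
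\begin{align}
1\le T\|\mathbf 1\|_E/\sqrt d+\sqrt3\,b/T .
\end{align}
Taking $T=2\sqrt3\,b$ gives $\|\mathbf 1\|_E\ge\sqrt d/(7b)$, and hence the second bound.

(c) The ellipsoid of maximal volume in the unit ball of $E$ is unique, and so is invariant under signed permutations. It is therefore the Euclidean ball of radius $1/b$. In this position, the Dvoretzky--Rogers lemma gives $\EE\|\theta\|_E\ge C^{-1}b\sqrt{\log d/d}$ \cite[Chapter 5]{milman}, which is the first claim. The second follows from the Poincar\'e inequality on the sphere, since the norm is $b$-Lipschitz.
\end{proof}

\begin{lem}
\label{lem-dvor}
Fix $k$. If $U$ is a uniformly random $k$-frame in $\R^p$, then $\Delta(U)=\max_{|w|=1}\big|\|Uw\|_E-1\big|$ tends to zero in $L^2$. If $\W$ is bi-invariant with rank at most $k$, then
\begin{align}
\EE\big|N(\W)-\|\W\|_{\op}\big|\le o(1)\,\EE\|\W\|_{\op}.
\end{align}
\end{lem}

\begin{proof}
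Let $\Delta_0$ be the same maximum over a fixed finite $\delta$-net of the sphere in $\R^k$. Then $\Delta_0\to0$ in $L^2$ by Lemma \ref{lem-norm}(c), and $\Delta\le\Delta_0+\delta(1+\Delta_0)/(1-\delta)$. Letting $\delta\to0$ proves the first claim.

The convex set $\{U^Tx:\|x\|_{E^*}\le1\}$ has support function $w\mapsto\|Uw\|_E$, so it lies between the Euclidean balls of radii $(1-\Delta)_+$ and $1+\Delta$. In law, $\W=UDV^T$ with $U,D,V$ independent and $U,V$ uniform $k$-frames. If $\tilde\Delta$ is the analogous quantity for $V$ and $\tilde E$, then
\[
(1-\Delta)_+(1-\tilde\Delta)_+\|D\|_{\op}\le N(\W)\le(1+\Delta)(1+\tilde\Delta)\|D\|_{\op}. \qedhere
\]
\end{proof}

The matrix $\what\X^{\q}-\X$ is bi-invariant and has rank at most $2r$. Its spectral norm is bounded and converges in probability to $\LL_\infty(\q)$. Proposition \ref{prop-loss} follows.

\subsection{Proof of Theorem \ref{thm-main}(i)}
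\label{proof-lower}

The idea is to reveal everything about $\X$ except the signs of the coordinates of $u_1$ and $v_1$ along the bulk singular vectors. These signs are independent and uniform given the data. However, $u_1$ and $v_1$ share the \emph{same} signs. This correlation is what the estimator \eqref{eq-better} exploits, and we must show that it is useless when $\lambda\to\infty$.

Call a unit vector \emph{$K$-flat} if all its entries are at most $K/\sqrt n$ in absolute value. We use $\circ$ for the entrywise product, ignoring surplus coordinates of the first factor.

\begin{lem}
\label{lem-signs}
Suppose $\lambda\to\infty$. Fix $K$ and $c,\tilde c\in[0,1)$, and let $s=\sqrt{1-c^2}$, $\tilde s=\sqrt{1-\tilde c^2}$. Let $a\in\R^p$ and $\tilde a\in\R^n$ be deterministic and $K$-flat. Take, all independently, uniform unit vectors $w\in\R^p$ and $\tilde w\in\R^n$, Haar orthogonal matrices $O$ and $\tilde O$ of sizes $p$ and $n$, and a uniform sign vector $\eps\in\{\pm1\}^{\max\{p,n\}}$. Put
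\begin{align}
\xi=O(\eps\circ a),\quad \zeta=\tilde O(\eps\circ\tilde a),\quad
u'=cw+s\xi,\quad v'=\tilde c\tilde w+\tilde s\zeta,\quad \Z=u'v'^T .
\end{align}
Then for every $\delta>0$, uniformly in $a$ and $\tilde a$,
\begin{align}
\EE\sup_{\M}\PP_\eps\big(N(\Z-\M)\le\max\{s,\tilde s\}-\delta\big)\to0 .
\end{align}
\end{lem}

\begin{lem}
\label{lem-flat}
Suppose $t_1>\gamma^{1/4}$, and let $p_0=p-r+1$, $n_0=n-r+1$. Let $\Y_0=t_1uv^T+\G_0$ be $p_0$-by-$n_0$, where $u,v,\G_0$ are independent, $u$ and $v$ are uniform unit vectors, and $\G_0$ has iid $N(0,1/n)$ entries. Let $\Y_0=\hat U\Sigma\hat V^T$ be a full SVD, chosen as a function of $\Y_0$, and put $\alpha=\hat U^Tu$, $\tilde\alpha=\hat V^Tv$. For each $\delta'>0$ there are a constant $K$ and random $K$-flat vectors $a,\tilde a$ with $a_1=\tilde a_1=0$ such that, after multiplying $\alpha$ and $\tilde\alpha$ by a common random sign,
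\begin{align}
\limsup_{n\to\infty}\EE\big(|\alpha-c_1e_1-s_1a|+|\tilde\alpha-\tilde c_1e_1-\tilde s_1\tilde a|\big)\le\delta' .
\end{align}
\end{lem}

We deduce the theorem from these lemmas, and prove them afterwards. Suppose first that $t_1>\gamma^{1/4}$. Take the objects of Lemma \ref{lem-flat}. Extend $\hat U$ and $\hat V$ by identity blocks, and the other vectors and matrices by zeros, to dimensions $p$ and $n$. Let $\X_1$ be $\diag(t_2,\dots,t_r)$ in the bottom right corner and zero elsewhere. Let $\G_1$ vanish on the top left $p_0$-by-$n_0$ block and have fresh iid $N(0,1/n)$ entries elsewhere. Multiplying the pair
\begin{align}
(t_1uv^T+\X_1,\ \Y_0+\X_1+\G_1)
\end{align}
on the left and right by independent Haar matrices $O_*$ and $\tilde O_*^T$ produces a copy of $(\X,\Y)$.

For independent uniform signs $\eps_i$, let
\begin{align}
S=\diag(1,\eps_2,\dots,\eps_{p_0},1,\dots,1),\qquad \tilde S=\diag(1,\eps_2,\dots,\eps_{n_0},1,\dots,1).
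\end{align}
By invariance of Haar measure, we may first multiply the pair by $S\hat U^T$ on the left and $\hat V\tilde S$ on the right. This sends $\Y_0$ to $S\Sigma\tilde S=\Sigma$ and fixes $\X_1$. It sends $\G_1$ to a matrix with the same law, still independent of all the other variables. We may therefore realize the model as
\begin{align}
\label{eq-realize}
\X=t_1u_1v_1^T+O_*\X_1\tilde O_*^T,\qquad \Y=O_*(\Sigma+\X_1+\G_1)\tilde O_*^T,
\end{align}
with $u_1=O_*S\alpha$ and $v_1=\tilde O_*\tilde S\tilde\alpha$. The signs do not appear in $\Y$.

Take $w,\tilde w,O,\tilde O$ as in Lemma \ref{lem-signs}, independently of the rest. Choose $O_*=\mathcal RO$, where $\mathcal R$ is the reflection exchanging $Oe_1$ and $w$. This construction commutes with simultaneous rotation of $w$ and $O$, so $O_*$ is Haar. Choose $\tilde O_*$ in the same way, and define $\xi,\zeta,u',v',\Z$ using $a,\tilde a,c_1,\tilde c_1$. Since $O_*e_1=w$ and $\xi=OSa$ is orthogonal to $Oe_1$,
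\begin{align}
|u_1-u'|\le|\alpha-c_1e_1-s_1a|+|\mathcal R\xi-\xi|,\qquad
|\mathcal R\xi-\xi|=\frac{2|\la w,\xi\ra|}{|w-Oe_1|}.
\end{align}
The last quantity is at most $2$ and tends to zero in probability. The law of $u_1-u'$ is rotation invariant, so $\EE\|u_1-u'\|_E=\EE|u_1-u'|$. The same holds for $v_1-v'$. Moreover, $\|v_1\|_{\tilde E}$ and $\|u'\|_E$ are at most $3$ with probability tending to one. Writing $u_1v_1^T-\Z=(u_1-u')v_1^T+u'(v_1-v')^T$ and using Markov's inequality, we get
\begin{align}
\limsup_{n\to\infty}\PP\big(N(u_1v_1^T-\Z)>\delta\big)\le3\delta'/\delta .
\end{align}

For any estimator, \eqref{eq-realize} shows that $\M=(\what\X-O_*\X_1\tilde O_*^T)/t_1$ is a function of the variables other than $\eps$. Also $\X-\what\X=t_1(u_1v_1^T-\M)$. Lemma \ref{lem-signs}, applied conditionally on $a$ and $\tilde a$, gives
\begin{align}
\limsup_{n\to\infty}\PP\big(N(\what\X-\X)\le\LL^*-2t_1\delta\big)\le3\delta'/\delta .
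\end{align}
The left side does not depend on $\delta'$, so it is zero.

Now suppose $t_1\le\gamma^{1/4}$, so that $\LL^*=t_1$. Choose $\kappa$ with $\kappa t_1>\gamma^{1/4}$. From $\kappa\X+\G$ we can simulate an observation $\Y$ of $\X$, by dividing by $\kappa>1$ and adding independent noise. Then $\kappa\what\X(\Y)$ is an estimator of $\kappa\X$, to which the previous case applies. It gives $N(\what\X-\X)\ge t_1\max\{s,\tilde s\}-o_{\PP}(1)$, with the sines evaluated at $\kappa t_1$. These tend to $1$ as $\kappa t_1\downarrow\gamma^{1/4}$, which completes the proof.

\subsubsection{Proof of Lemma \ref{lem-flat}}

Write $t=t_1$. Changing the noise variance from $1/n_0$ to $1/n$ perturbs $\Y_0$ by $o_{\PP}(1)$ in spectral norm. The limits in Proposition \ref{prop-spike} therefore hold for $\Y_0$, whose top singular value is isolated.

Given $(\Y_0,v)$, the density of $u$ on the sphere is proportional to $\exp(nt\la u,\Y_0v\ra)$. Hence the component $\omega$ of $u$ orthogonal to $\Y_0v$ is conditionally rotation invariant in that hyperplane. Since $|\omega|\le1$, it follows that $\EE\|\hat U^T\omega\|_4^4\le C/n$. Likewise, the component $\tilde\omega$ of $v$ orthogonal to $\Y_0^Tu$ satisfies $\EE\|\hat V^T\tilde\omega\|_4^4\le C/n$.

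We have $u^T\Y_0v\to t$, $|\Y_0v|^2\to t^2+\gamma$ and $|\Y_0^Tu|^2\to t^2+1$ in probability. With $\kappa=t/(t^2+\gamma)$ and $\tilde\kappa=t/(t^2+1)$, this gives
\begin{align}
u=\kappa\Y_0v+\omega+o_{\PP}(1),\qquad v=\tilde\kappa\Y_0^Tu+\tilde\omega+o_{\PP}(1),
\end{align}
where errors are measured in Euclidean norm. Substituting the second equation in the first,
\begin{align}
(I-\kappa\tilde\kappa\,\Sigma\Sigma^T)\alpha=\hat U^T\omega+\kappa\Sigma\hat V^T\tilde\omega+o_{\PP}(1).
\end{align}
Because $t>\gamma^{1/4}$, we have $\kappa\tilde\kappa(1+\sqrt\gamma)^2<1$. So, with probability tending to one, $\Sigma$ is bounded and all diagonal entries on the left except the first exceed a positive constant. Consequently $\alpha'=\alpha-\alpha_1e_1$ can be written as $\beta+o_{\PP}(1)$, where $\beta_1=0$ and $\EE\|\beta\|_4^4\le C/n$. (Set $\beta=0$ on the exceptional event.)

Let $\beta'$ be $\beta$ with the entries of magnitude greater than $T/\sqrt n$ set to zero. Then $\EE|\beta-\beta'|^2\le C/T^2$. Put $K=2T/s_1$, with $T$ large. If $|\beta'|\ge s_1/2$, let $a=\beta'/|\beta'|$. Otherwise let $a$ be any $K$-flat vector with $a_1=0$. Since $|\alpha'|\to s_1$, in both cases
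\begin{align}
|\alpha'-s_1a|\le4|\beta-\beta'|+o_{\PP}(1).
\end{align}
The left side is bounded, so its expectation is at most $C/T+o(1)$. Construct $\tilde a$ in the same way. Finally, multiply $\alpha,\tilde\alpha,a,\tilde a$ by the sign of $\alpha_1$. Then $\alpha_1\to c_1$ and $\tilde\alpha_1\to\tilde c_1$, and the lemma follows by taking $T$ large enough.

\subsubsection{Proof of Lemma \ref{lem-signs}}

The statement is symmetric under transposition, up to the value of $K$. It therefore suffices to prove it with $\tilde s$ in place of $\max\{s,\tilde s\}$. We will test $\Z-\M$ against a vector that nearly norms $u'$ and a vector that norms $\zeta$.

Let $J$ be the gradient of $\|\cdot\|_E$, set to zero where it does not exist, and define $\tilde J$ similarly. The map $J$ takes values in the unit ball of $E^*$, commutes with signed permutations, is unchanged by positive scaling, and satisfies $\la J(x),x\ra=\|x\|_E$ almost everywhere. Realize $w$ as $g/|g|$ with $g\sim N(0,I_p)$, and let $R$ be an independent copy of $|g|$. Define functions on the two unit spheres, and a random matrix, by
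\begin{align}
f(\theta)=\EE_R\,J(cg+sR\theta),\qquad h(\theta)=\tilde J(\theta),\qquad
\HH=\EE_\eps\big[f(\xi)h(\zeta)^T\big].
\end{align}
The following estimate is the main step. It is proved in Section \ref{proof-H}.

\begin{lem}
\label{lem-H}
Let $\tau=(1-c^2)/(2+c^2)$ and $\mathcal M=\{\M:N(\M)\le1,\ \|\M\|_{\Fr}\le\lambda^8\sqrt n\}$. If $\lambda\ge2$, then
\begin{align}
\EE\sup_{\M\in\mathcal M}\la\M,\HH\ra\le C\big(\lambda^{-\tau}\log\lambda+n^{-1/2}\big).
\end{align}
\end{lem}

\emph{Step 1: concentration.} Fix $\M$ and all variables except $\eps$. Let $x,y$ attain the maximum defining $N(\Z-\M)$ at $\eps$. Flipping $\eps_i$ changes $\la x,u'\ra$ and $\la y,v'\ra$ by amounts $d_i$ and $\tilde d_i$. By flatness and Lemma \ref{lem-norm}(a),(c),
\begin{align}
\sum_id_i^2\le4K^2b^2/n=o(1),\qquad \sum_i\tilde d_i^2\le4K^2\tilde b^2/n=o(1).
\end{align}
The flip decreases $N(\Z-\M)$ by at most $|d_i|\|v'\|_{\tilde E}+|\tilde d_i|\|u'\|_E+|d_i\tilde d_i|$. The Efron--Stein inequality \cite[Theorem 3.1]{boucheron} bounds the variance by the expected sum of the squared decreases. Hence
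\begin{align}
\sup_{\M}\operatorname{Var}_\eps N(\Z-\M)\le o(1)\,\EE_\eps\big(1+\|u'\|_E^2+\|v'\|_{\tilde E}^2\big),
\end{align}
which tends to zero in $L^1$. By Chebyshev's inequality, it remains to prove
\begin{align}
\label{eq-goal}
\inf_{\M}\EE_\eps N(\Z-\M)\ge\tilde s-o_{\PP}(1).
\end{align}

\emph{Step 2: removing long rows.} By Lemma \ref{lem-norm}(c) and the triangle inequality, $\EE_\eps N(\Z)\le5$ with probability tending to one. So we need only consider $N(\M)\le6$. By the second bound in Lemma \ref{lem-norm}(b), every sign vector $y$ has $\|y\|_{\tilde E^*}\le7\tilde b\sqrt n$, and then $\|\M y\|_1\le C\lambda^2n$. Averaging over $y$ with Khintchine's inequality shows that the Euclidean lengths of the rows of $\M$ sum to at most $C\lambda^2n$.

Let $\mathcal I$ be the set of rows longer than $\lambda^{14}$, let $\Pi$ be the coordinate projection onto $\mathcal I$, and put $\M'=(I-\Pi)\M$. Then
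\begin{align}
|\mathcal I|\le Cn\lambda^{-12},\qquad \|\M'\|_{\Fr}^2\le C\lambda^{16}n .
\end{align}
Setting rows to zero does not increase $N$, because $E$ is symmetric. Thus $\M'\in C\mathcal M$, and
\begin{align}
N(\Z-\M)\ge N(\Z-\M')-N(\Pi\Z),\qquad
N(\Pi\Z)\le\lambda^2|\Pi u'|\,|v'|\le C\lambda^{-1}n^{1/4}\|u'\|_4 .
\end{align}
The last bound does not depend on $\M$ and has expectation $O(1/\lambda)$.

\emph{Step 3: testing.} Since $f$ and $h$ take values in the dual unit balls,
\begin{align}
\label{eq-test}
\EE_\eps N(\Z-\M')\ge\EE_\eps\big[\la f(\xi),u'\ra\la h(\zeta),v'\ra\big]-\la\M',\HH\ra .
\end{align}
The last term is $o_{\PP}(1)$ uniformly in $\M'$, by Lemma \ref{lem-H}. For each fixed $\eps$, the vectors $\xi,\zeta,\tilde w$ are uniform and independent of each other and of $g$. So
\begin{align}
\la h(\zeta),v'\ra=\tilde s\|\zeta\|_{\tilde E}+\tilde c\la h(\zeta),\tilde w\ra\to\tilde s\quad\text{in }L^2,
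\end{align}
because $\EE\la h(\zeta),\tilde w\ra^2\le\tilde b^2/n\to0$. The vector $g'=cg+sR\xi$ is standard Gaussian, and $\EE|u'-g'/\sqrt p|^2\le C/p$. Since $|J|\le b$ and $b^2/p\to0$,
\begin{align}
\la J(g'),u'\ra=\|g'\|_E/\sqrt p+\la J(g'),u'-g'/\sqrt p\ra\to1\quad\text{in }L^2 .
\end{align}
Averaging over $R$ gives $\la f(\xi),u'\ra\to1$ in $L^2$. The first term on the right of \eqref{eq-test} therefore tends to $\tilde s$ in $L^1$. This proves \eqref{eq-goal}. All the estimates depend on $a$ and $\tilde a$ only through $K$.

\subsubsection{Proof of Lemma \ref{lem-H}}
\label{proof-H}

Expand $f=\sum_{j\ge0}f_j$ and $h=\sum_{l\ge0}h_l$ in spherical harmonics, coordinate by coordinate; see \cite[Chapter 2]{atkinson} for the facts used below. For a vector-valued function on the sphere, write $\|f\|^2=\EE|f(\theta)|^2$, averaging over $g$ as well as $\theta$. Then $\sum_j\|f_j\|^2\le b^2$ and $\sum_l\|h_l\|^2\le\tilde b^2$.

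\emph{Step 1: the low degrees are small.} We claim that
\begin{align}
\label{eq-low}
\|f_j\|\le Cb^{1-\tau},\qquad\|h_j\|\le C\tilde b^{1-\tau},\qquad j\le3 .
\end{align}
A polynomial $P$ of degree $j$ satisfies $\|P\|_{L^4}\le3^{j/2}\|P\|_{L^2}$ under Gaussian measure \cite[Chapter 5]{janson}. If $P$ is homogeneous, polar coordinates give the same inequality on the sphere. By duality, projection onto the harmonics of degree $j$ has norm at most $3^{j/2}$ from $L^{4/3}$ to $L^2$.

Let $J_i$ be the $i$th coordinate of $J$, and let $T_c\psi(g)=\EE_{R,\theta}\,\psi(cg+sR\theta)$ be the Ornstein--Uhlenbeck operator. By Nelson's theorem \cite[Chapter 5]{janson}, $T_c$ is a contraction from $L^{1+c^2/2}$ to $L^{3/2}$ of Gaussian measure. Using Jensen's inequality for the average over $R$, we obtain
\begin{align}
\label{eq-hyper}
\|f_j\|^2\le3^j\sum_i\EE\Big[\big(T_c|J_i|^{4/3}\big)^{3/2}\Big]\le3^j\sum_i\|J_i\|_{L^{\varrho}}^2,\qquad\varrho=\frac{4+2c^2}{3}<2 .
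\end{align}
The $J_i$ are identically distributed under Gaussian measure. Lemma \ref{lem-norm}(a),(b) therefore gives $\|J_i\|_{L^2}\le b/\sqrt p$ and $\|J_i\|_{L^1}\le2/\sqrt p$. Since $1/\varrho=\tau+(1-\tau)/2$, H\"older's inequality gives $\|J_i\|_{L^\varrho}\le2b^{1-\tau}/\sqrt p$. This proves \eqref{eq-low} for $f$. The function $h$ is the case $c=0$ of the same construction, for which $\tau$ takes its largest value.

\emph{Step 2: the nonlinear terms.} We have $\HH=\sum_{j,l}\HH_{jl}$ in $L^2$, where $\HH_{jl}=\EE_\eps[f_j(\xi)h_l(\zeta)^T]$. Since $h$ is odd, only odd $l$ occur. Replacing $\eps$ by $-\eps$ shows that only odd $j$ occur.

Let $\eps'$ be an independent copy of $\eps$, and put $\rho=\sum_i\eps_i\eps_i'a_i^2$ and $\tilde\rho=\sum_i\eps_i\eps_i'\tilde a_i^2$. For unit vectors $x,x'$, the Funk--Hecke formula gives
\begin{align}
\EE\la f_j(Ox),f_{j'}(Ox')\ra=\delta_{jj'}\|f_j\|^2P_j(\la x,x'\ra),
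\end{align}
where $P_j$ is the Gegenbauer polynomial for dimension $p$ with $P_j(1)=1$. Hence the $\HH_{jl}$ are mutually orthogonal in $L^2$, and
\begin{align}
\EE\|\HH_{jl}\|_{\Fr}^2=\|f_j\|^2\|h_l\|^2\,\EE\big[P_j(\rho)\tilde P_l(\tilde\rho)\big].
\end{align}
Laplace's formula states that $P_j(\rho)=\EE_\omega(\rho+\mathrm i\sqrt{1-\rho^2}\,\omega)^j$, where $\omega$ is a coordinate of a uniform unit vector in $\R^{p-1}$. Thus $|P_j(\rho)|\le\EE_\omega\chi^j$, where $\chi=(\rho^2+(1-\rho^2)\omega^2)^{1/2}\le1$. Since $\sum_ia_i^4\le K^2/n$, Khintchine's inequality gives $\EE\chi^6\le Cn^{-3}$. Defining $\tilde\chi$ likewise, we find
\begin{align}
\big|\EE[P_j(\rho)\tilde P_l(\tilde\rho)]\big|\le\EE\max\{\chi,\tilde\chi\}^{j+l}\le Cn^{-\min\{j+l,6\}/2},
\end{align}
with $C$ independent of $j$ and $l$. Apart from $(1,1)$, the pairs that occur are $(1,3)$, $(3,1)$, and pairs with $j+l\ge6$. By \eqref{eq-low},
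\begin{align}
\EE\|\HH-\HH_{11}\|_{\Fr}\le C(b\tilde b)^{1-\tau}n^{-1}+Cb\tilde b\,n^{-3/2}.
\end{align}
Let $z$ and $\tilde z$ be independent vectors given by Lemma \ref{lem-norm}(a) for $E$ and $\tilde E$. If $N(\M)\le1$, then
\begin{align}
\frac{b^2\tilde b^2}{pn}\|\M\|_{\Fr}^2=\EE(z^T\M\tilde z)^2\le1 .
\end{align}
Combining the last two displays,
\begin{align}
\label{eq-nonlinear}
\EE\sup_{\M\in\mathcal M}\la\M,\HH-\HH_{11}\ra\le C(\lambda^{-\tau}+n^{-1/2}).
\end{align}

\emph{Step 3: the linear term.} Write $f_1(\theta)=A\theta$ and $h_1(\theta)=\tilde A\theta$, so that $\EE\|A\|_{\Fr}^2=p\|f_1\|^2$ and $\|\tilde A\|_{\Fr}^2=n\|h_1\|^2$. Then
\begin{align}
\HH_{11}=AOD\tilde O^T\tilde A^T,
\end{align}
where $D$ is the $p$-by-$n$ diagonal matrix with entries $a_i\tilde a_i$. By flatness, $\|D\|_{\Fr}^2\le K^2/n$. Suppose first that $\lambda=\tilde b$.

We use Pisier's method to split $f_1$ into a part that is bounded in $E^*$ and a part that is very small in $L^2$. Let $k=\lceil11\log_2\lambda\rceil$. By Bernstein's inequality, $|P'(0)|\le2k\max_{[-1/2,1/2]}|P|$ for polynomials of degree at most $k$. By the Hahn--Banach theorem, there is a signed measure $\mathfrak m$ on $[-1/2,1/2]$, of total variation at most $2k$, such that $\int x^j\,d\mathfrak m(x)=\delta_{j1}$ for $0\le j\le k$. Put
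\begin{align}
\phi(\theta)=\int\sum_jx^jf_j(\theta)\,d\mathfrak m(x),\qquad \psi=f_1-\phi .
\end{align}
The sum under the integral is the Poisson integral of $f$ at the point $x\theta$. It is an average of values of $f$, and so lies in the unit ball of $E^*$. The function $\psi$ involves only degrees $j>k$, with multipliers of size at most $2k2^{-k}$. Therefore
\begin{align}
\label{eq-pisier}
\|\phi(\theta)\|_{E^*}\le2k\ \text{ for all }\theta,\qquad\|\psi\|\le2k2^{-k}b .
\end{align}

Take $\tilde z$ as in Step 2, independently of everything else, and write $OD\tilde O^T\tilde A^T\tilde z=L\vartheta$ with $L\ge0$ and $|\vartheta|=1$. Since $O$ is Haar, we may take $\vartheta$ to be uniform and independent of $(L,g)$. Averaging over $\tilde O$ and then $\tilde z$,
\begin{align}
\label{eq-L}
\EE L^2=\frac{\|D\|_{\Fr}^2}{n}\cdot\frac{\tilde b^2}{n}\|\tilde A\|_{\Fr}^2\le\frac{K^2\tilde b^2\|h_1\|^2}{n^2}.
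\end{align}
Multiplying $\HH_{11}$ on the right by $I=(n/\tilde b^2)\EE\tilde z\tilde z^T$ gives $\HH_{11}=\HH'+\HH''$, where
\begin{align}
\HH'=\frac n{\tilde b^2}\EE_{\tilde z}\big[L\phi(\vartheta)\tilde z^T\big],\qquad
\HH''=\frac n{\tilde b^2}\EE_{\tilde z}\big[L\psi(\vartheta)\tilde z^T\big].
\end{align}
For $\M\in\mathcal M$ we have $|\phi(\vartheta)^T\M\tilde z|\le2k$. By \eqref{eq-L} and \eqref{eq-low},
\begin{align}
\label{eq-H1}
\EE\sup_{\M\in\mathcal M}\la\M,\HH'\ra\le\frac{2kn}{\tilde b^2}\EE L\le Ck\frac{\|h_1\|}{\tilde b}\le Ck\lambda^{-\tau}.
\end{align}
The coordinates of $\sqrt n\,\tilde z/\tilde b$ are orthonormal random variables. Bessel's inequality, \eqref{eq-pisier} and \eqref{eq-L} give
\begin{align}
\label{eq-H2}
\EE\|\HH''\|_{\Fr}^2\le\frac n{\tilde b^2}\EE\big[L^2|\psi(\vartheta)|^2\big]=\frac n{\tilde b^2}\,\EE L^2\,\|\psi\|^2\le\frac{C\lambda^4k^24^{-k}}{n}.
\end{align}
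The Frobenius constraint in $\mathcal M$ now yields $\EE\sup_{\M\in\mathcal M}\la\M,\HH''\ra\le C\lambda^{10}k2^{-k}\le Ck/\lambda$.

If $\lambda=b$, apply the same argument to $\HH_{11}^T$, splitting $h_1$ and using $z$. The expectation in \eqref{eq-H2} still factors, because now $L$ depends on $g$ and $\psi$ does not. The bound in \eqref{eq-H1} becomes $Ck\|f_1\|/b\le Ck\lambda^{-\tau}$. In both cases $\HH_{11}$ contributes at most $C\lambda^{-\tau}\log\lambda$. Together with \eqref{eq-nonlinear}, this proves the lemma.

\subsection{Proof of Theorem \ref{thm-main}(ii)}
\label{proof-upper}

We show that the added term in \eqref{eq-better} gives a gain of order $\eta$ at a cost of order $\Lambda^2\eta^2$. The cost is controlled by the following lemma, proved in Section \ref{proof-chevet}.

\begin{lem}
\label{lem-chevet}
Suppose $\lambda\le\Lambda$, and fix an integer $k$ and numbers $d,\eta>0$. Let $\W$ be bi-invariant, and suppose its singular values satisfy $\sigma_1(\W)\le d$ and $\sigma_{k+1}(\W)\le\eta$ with probability tending to one. Then
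\begin{align}
N(\W)\le d+C\Lambda^2\eta^2/d+o_{\PP}(1),
\end{align}
where $C$ depends only on $\gamma$.
\end{lem}

Let $\B=\sum_{k>r_0}\sigma_k\hat u_k\hat v_k^T$ and $\W=\X-\what\X^{\q}-\eta\B$. For $k\le r_0$, let $\xi_k$ be the normalized component of $u_k$ orthogonal to $\hat u_k$. For $r_0<k\le r$, let $\xi_k=u_k$. Define $\zeta_k$ from $v_k$ in the same way. By Proposition \ref{prop-spike}, the vectors $\hat u_1,\dots,\hat u_{r_0},\xi_1,\dots,\xi_r$ are asymptotically orthonormal. Let $P$ be the orthogonal projection onto their span, and let $\tilde P$ be its counterpart in $\R^n$.

For $k\le r_0$ we have $\hat u_k^T\B=0$, $\B\hat v_k=0$, and $\sigma_kc_k\tilde c_k\to t_k-\gamma/t_k^3$. Since $u_j^T\Y v_k\to t_k\delta_{jk}$,
\begin{align}
u_j^T\B v_k\to\delta_{jk}\cdot\begin{cases}\gamma/t_k^3,&k\le r_0,\\ t_k,&k>r_0.\end{cases}
\end{align}
In the above bases, $P\W\tilde P$ therefore converges to the direct sum of the scalars $(1-\eta)t_k$, $k>r_0$, and the blocks
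\begin{align}
\begin{pmatrix} t_kc_k\tilde c_k-q_k & t_kc_k\tilde s_k\\ t_ks_k\tilde c_k & t_ks_k\tilde s_k-\eta\gamma/(t_k^3s_k\tilde s_k)\end{pmatrix},\qquad k\le r_0 .
\end{align}
By Parrott's theorem \cite{parrott}, the top left entry of a $2$-by-$2$ matrix can be chosen so that the spectral norm equals the larger of the lengths of the second row and the second column. Choose each $q_k$ in this way. At $\eta=0$ these lengths are $t_ks_k$ and $t_k\tilde s_k$, and both have strictly negative derivative in $\eta$. By Proposition \ref{prop-leeb}, there is $\delta_1>0$ such that, for all small $\eta$,
\begin{align}
\|P\W\tilde P\|_{\op}\le\LL^*-\delta_1\eta+o_{\PP}(1).
\end{align}

The other three blocks of $\W$ relative to $P$ and $\tilde P$ come only from $\eta\B$. With probability tending to one they have norm at most $C\eta$, and also $\sigma_{2r+1}(\W)\le C\eta$. The norm of a block matrix is at most the norm of the matrix of block norms. Since the off-diagonal entries enter that norm to second order,
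\begin{align}
\|\W\|_{\op}\le\LL^*-\delta_1\eta+C\eta^2
\end{align}
with probability tending to one. Lemma \ref{lem-chevet} gives $N(\W)\le\LL^*-\delta_1\eta+C\Lambda^2\eta^2+o_{\PP}(1)$. Take $\eta$ to be a sufficiently small multiple of $\Lambda^{-2}$. This proves the claim in probability. It holds in $L^1$ because $N(\W)\le\Lambda^2\|\W\|_{\op}$ is bounded in $L^2$.

\subsubsection{Proof of Lemma \ref{lem-chevet}}
\label{proof-chevet}

Condition on singular values satisfying the two bounds. Write $\W=\W_1+U_\perp\W_2V_\perp^T$, where $\W_1=UDV^T$ contains the top $k$ components, $U$ and $V$ are uniform frames, and $U_\perp,V_\perp$ complete them to orthonormal bases. Given $U$ and $V$, the matrix $\W_2$ is bi-invariant with spectral norm at most $\eta$.

We first replace $\W_2$ by a Gaussian matrix. A diagonal matrix with entries in $[-\eta,\eta]$ is a convex combination of diagonal matrices with entries $\pm\eta$. Hence, for convex $\Psi$, replacing $\W_2$ by $\eta Q$ does not decrease $\EE\Psi(\W)$, where $Q$ is bi-invariant with all singular values equal to one. Realize $Q$ as the polar factor of $U_\perp^T\G'V_\perp$, with $\G'$ an independent copy of $\G$. Then $\EE[\G'\mid Q,U,V]=\bar\sigma\,U_\perp QV_\perp^T$, where $\bar\sigma$ is the expected average singular value of $U_\perp^T\G'V_\perp$. By the Marchenko--Pastur law, $\bar\sigma$ is bounded below. Jensen's inequality gives
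\begin{align}
\label{eq-convex}
\EE\Psi(\W)\le\EE\Psi(\W_1+\eta'\G'),\qquad\eta'=\eta/\bar\sigma\le C\eta .
\end{align}

Let $x$ and $y$ range over the unit balls of $E^*$ and $\tilde E^*$. Their Euclidean norms are at most $\Lambda$, so
\begin{align}
\|xy^T-x'y'^T\|_{\Fr}^2\le2\Lambda^2\big(|x-x'|^2+|y-y'|^2\big).
\end{align}
Put $\kappa=\Lambda\eta'\sqrt{2/n}$, and let $g\in\R^p$ and $\tilde g\in\R^n$ be independent standard Gaussian vectors. The Sudakov--Fernique inequality for processes with equal means \cite[Theorem 2.2.3]{adler} gives
\begin{align}
\label{eq-SF}
\EE_{\G'}N(\W_1+\eta'\G')\le\EE_{g,\tilde g}\max_{x,y}\big(x^T\W_1y+\kappa\la x,g\ra+\kappa\la y,\tilde g\ra\big).
\end{align}
We have $x^T\W_1y\le\frac d2(|U^Tx|^2+|V^Ty|^2)$. Let $\theta$ be the normalized component of $g$ orthogonal to the columns of $U$. Then $(U,\theta)$ is a uniform $(k+1)$-frame. By Lemma \ref{lem-dvor}, $|U^Tx|^2+\la x,\theta\ra^2\le(1+\Delta)^2$, with $\Delta\to0$ in $L^2$. Maximizing a quadratic in $\la x,\theta\ra$,
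\begin{align}
\frac d2|U^Tx|^2+\kappa\la x,g\ra\le\frac d2(1+\Delta)^2+\frac{\kappa^2|g|^2}{2d}+\kappa\Lambda|U^Tg| .
\end{align}
The same bound holds for $y$. So \eqref{eq-SF} is at most $d_1=d+C\Lambda^2\eta^2/d$, plus a term tending to zero in $L^1$. By the Gaussian Poincar\'e inequality, the variance of $N(\W_1+\eta'\G')$ over $\G'$ is at most $\Lambda^4\eta'^2/n$. Taking $\Psi=(N-d_1)_+$ in \eqref{eq-convex} gives $\EE(N(\W)-d_1)_+\to0$, uniformly in the singular values on which we conditioned. This proves the lemma.

\subsection{Proof of Theorem \ref{thm-pred}}
\label{proof-pred}

Take $E=\ell_2$ and $\tilde E=\ell_\infty$. Then $\lambda\to\infty$, and
\begin{align}
\max_j|\what X_j-X_j|=(1+o(1))\sqrt{2\log n}\;N(\what\X-\X),
\end{align}
with a deterministic $o(1)$. The shrinker commutes with rotations of $\R^p$ and the loss is invariant under them, so its risk does not depend on $U$. It therefore suffices to prove matching bounds when $U$ is uniformly random.

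Write the polar decomposition of the $n$-by-$r$ matrix $(z_{jk}/\sqrt n)$ as $VR$. Then $V$ is a uniform frame independent of $R$, and $\|R-I\|_{\Fr}=O(n^{-1/2})$ in $L^2$. With $T=\diag(t_1,\dots,t_r)$,
\begin{align}
\X=\X'+\X'',\qquad\X'=UTV^T,\qquad\X''=UT(R-I)V^T .
\end{align}
Lemma \ref{lem-dvor} gives $N(\X'')\to0$ in $L^1$. The pair $(\X',\X'+\G)$ follows the model of Section \ref{sec-model}. Given $R$, the likelihood ratio of $(\X',\Y)$ with respect to that model has second moment $\exp(n\|T(R-I)\|_{\Fr}^2)$, which is tight. By the Cauchy--Schwarz inequality, events whose probability tends to zero in that model also have probability tending to zero here.

Theorem \ref{thm-main}(i) now gives $N(\what\X-\X)\ge\LL^*-o_{\PP}(1)$ for every estimator, and hence the lower bound on the risk. In the same way, $\|\what\X^{\q^*}-\X\|_{\op}\to\LL^*$ in probability. This norm is bounded in $L^2$, and the error is bi-invariant with rank at most $2r$. Lemma \ref{lem-dvor} gives $\EE N(\what\X^{\q^*}-\X)\to\LL^*$, as required.

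\section{Conclusion}
\label{sec-conclusion}

For signals with uniformly random singular vectors, we have determined all operator norms between symmetric spaces for which the shrinker of \cite{leeb} is asymptotically the best estimator (Theorem \ref{thm-main}). The criterion involves only the Dvoretzky dimensions of the two norms, and not the aspect ratio, rank or signal strength. It covers the largest entry, row and column of the error, and it yields the exact minimax constant for the worst-predicted sample in the spiked covariance model (Theorem \ref{thm-pred}). When both Dvoretzky dimensions are proportional to $n$, we have shown that the shrinker can be strictly improved, but we have not determined the optimal loss in that case.

\begin{thebibliography}{99}

\bibitem{abbe}
Emmanuel Abbe, Jianqing Fan, Kaizheng Wang, and Yiqiao Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. {\em Annals of Statistics}, 48(3):1452--1474, 2020.

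\bibitem{adler}
Robert J. Adler and Jonathan E. Taylor. {\em Random Fields and Geometry}. Springer, 2007.

\bibitem{atkinson}
Kendall Atkinson and Weimin Han. {\em Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem{benaych}
Florent Benaych-Georges and Raj Rao Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. {\em Journal of Multivariate Analysis}, 111:120--135, 2012.

\bibitem{boucheron}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{cape}
Joshua Cape, Minh Tang, and Carey E. Priebe. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. {\em Annals of Statistics}, 47(5):2405--2439, 2019.

\bibitem{chang}
Junhyung Chang and Joshua Cape. Extreme value theory for singular subspace estimation in the matrix denoising model. {\em arXiv:2507.19978}, 2025.

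\bibitem{chevet}
Simone Chevet. S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. Application aux produits d'espaces de Wiener abstraits. {\em S\'eminaire sur la G\'eom\'etrie des Espaces de Banach}, Expos\'e 19, 1977--1978.

\bibitem{dobriban}
Edgar Dobriban, William Leeb, and Amit Singer. Optimal prediction in the linearly transformed spiked model. {\em Annals of Statistics}, 48(1):491--513, 2020.

\bibitem{gavish}
Matan Gavish and David L. Donoho. Optimal shrinkage of singular values. {\em IEEE Transactions on Information Theory}, 63(4):2137--2152, 2017.

\bibitem{janson}
Svante Janson. {\em Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{johnstone}
Iain M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. {\em Annals of Statistics}, 29(2):295--327, 2001.

\bibitem{leeb}
William Leeb. Optimal singular value shrinkage for operator norm loss. {\em arXiv:2005.11807}, 2020.

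\bibitem{milman}
Vitali D. Milman and Gideon Schechtman. {\em Asymptotic Theory of Finite Dimensional Normed Spaces}. Lecture Notes in Mathematics 1200. Springer, 1986.

\bibitem{miolane}
L\'eo Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. {\em arXiv:1702.00473}, 2017.

\bibitem{montanari}
Andrea Montanari, Feng Ruan, and Jun Yan. Adapting to unknown noise distribution in matrix denoising. {\em arXiv:1810.02954}, 2018.

\bibitem{nadakuditi}
Raj Rao Nadakuditi. OptShrink: An algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. {\em IEEE Transactions on Information Theory}, 60(5):3002--3018, 2014.

\bibitem{paouris}
Grigoris Paouris, Petros Valettas, and Joel Zinn. Random version of Dvoretzky's theorem in $\ell_p^n$. {\em Stochastic Processes and their Applications}, 127(10):3187--3227, 2017.

\bibitem{parrott}
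Stephen Parrott. On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem. {\em Journal of Functional Analysis}, 30(3):311--328, 1978.

\bibitem{pisier}
Gilles Pisier. {\em The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem{shabalin}
Andrey A. Shabalin and Andrew B. Nobel. Reconstruction of a low-rank matrix in the presence of Gaussian noise. {\em Journal of Multivariate Analysis}, 118:67--76, 2013.

\bibitem{talagrand}
Michel Talagrand. On Russo's approximate zero-one law. {\em Annals of Probability}, 22(3):1576--1587, 1994.

\bibitem{tikhomirov}
Konstantin Tikhomirov. Superconcentration, and randomized Dvoretzky's theorem for spaces with 1-unconditional bases. {\em Journal of Functional Analysis}, 274(1):121--151, 2018.

\bibitem{yan}
Hao Yan and Keith Levin. Coherence-free entrywise estimation of eigenvectors in low-rank signal-plus-noise matrix models. {\em arXiv:2410.24195}, 2024.

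\end{thebibliography}

\end{document}
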